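# NEUBERGER'S NASH–MOSER THEOREM BY ROLLE'S ARGUMENT

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION.

Let $F:\mathbb R^n\to\mathbb R^n$ be a smooth function with invertible derivative, and let $x$ be a first guess at a zero of $F$. Rescaled to run for one unit of time, the continuous Newton's method asks for a curve $w$ with

$$w(0)=x,\qquad F'(w(s))\,w'(s)=-F(x)\qquad(0\le s\le 1). \tag{1}$$

Along such a curve $F(w(s))=(1-s)F(x)$. If the speed of $w$ never exceeds $r$, then $w(1)$ is a zero of $F$ within distance $r$ of $x$.

Neuberger [10], [11] showed that the zero is still there when differential equation theory gives no help in solving (1). It suffices that the ball of radius $r$ about $x$ be compact in a possibly weaker norm, that $F$ be continuous for that norm, and that at each interior point $F$ have the one-sided derivative $-F(x)$ in some direction of length at most $r$. This is Theorem 3 of [11], the main result of that paper. Allowing two norms makes room for a loss of derivatives, the difficulty met by Nash [9] and Moser [8].

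The shortest earlier proof known to me is the one in [11]. It fixes a tolerance, carries an approximate solution from $s=0$ to $s=1$ by continuous induction, and then removes the tolerance. Ivanov and Zlateva [6] use the same scheme in their simple proof of a companion theorem for Fréchet spaces. Related results without compactness rest on Ekeland's variational principle [4] or on an abstract iteration scheme [7].

This note proves Neuberger's theorem, at full strength, the way one proves the mean value theorem from Rolle's argument: subtract a linear term and look at a minimum point. The only tools are the extreme value theorem and the triangle inequality. The device of doing this on a cone comes from the multidirectional mean value inequalities of Clarke and Ledyaev [2] (see also [3, Chapter 3]). The form closest to the one used here is due to Aussel, Corvellec, and Lassonde [1], as presented by Hamamdjiev, Ivanov, and Zlateva [5]. What this note contributes is the application of that device to Neuberger's residual, with the least value of $\|F\|$ as the slope. No result from these works is assumed.

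Section 2 contains the entire proof. The later sections compare it with the earlier ones and record its consequences.

## 2. THE ZERO FINDING RESULT.

Let $H$, $J$, and $K$ be normed spaces, with $H$ a linear subspace of $J$. Write $b_r(x)$ and $B_r(x)$ for the open and closed balls of $H$, and $\|\cdot\|$ for the norm of $K$. Assume that

$$\text{the closed balls of } H \text{ are compact subsets of } J. \tag{2}$$

The definition of a compact embedding in [11] requires (2), stated in terms of sequences. The completeness and density assumed there are not needed. Taking $H=J=\mathbb R^n$ and $K=\mathbb R^m$ gives the finite dimensional case [11, Theorem 1].

**Theorem 1 (Neuberger).** *Assume (2). Let $x\in H$ and $r>0$, and let $F:B_r(x)\to K$ be continuous for the topology of $J$. If every $y\in b_r(x)$ admits an $h\in B_r(0)$ with*

$$\lim_{t\to0^+}\frac{F(y+th)-F(y)}{t}=-F(x), \tag{3}$$

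*then $F$ has a zero in $B_r(x)$.*

*Proof.* Let $\mu$ be the minimum of $\|F\|$ on the compact set $B_r(x)$. The cone

$$C=\{(y,s)\in H\times[0,1]:\ \|y-x\|_H\le rs\}$$

is compact in $J\times\mathbb R$, being the image of $B_r(0)\times[0,1]$ under $(v,s)\mapsto(x+sv,s)$. So the continuous function

$$\varphi(y,s)=\|F(y)-(1-s)F(x)\|-\mu s$$

has a minimum point $(y,s)$ in $C$. We may take $s<1$, since $\varphi(x,0)=0\le\varphi(\cdot\,,1)$. Then $y\in b_r(x)$; choose $h$ as in (3). For $0<t\le1-s$ the point $(y+th,s+t)$ lies in $C$, so minimality and the triangle inequality give

$$0\le\varphi(y+th,s+t)-\varphi(y,s)\le\|F(y+th)-F(y)+tF(x)\|-\mu t. \tag{4}$$

Dividing by $t$ and letting $t\to0^+$ yields $\mu=0$. $\square$

## 3. COMPARISON WITH CONTINUOUS INDUCTION.

The cone $C$ contains the graph of every curve that leaves $x$ with speed at most $r$. The first term of $\varphi$ measures the failure of the identity $F(w(s))=(1-s)F(x)$ that a solution of (1) would satisfy. These two ingredients and the step from $(y,s)$ to $(y+th,s+t)$ are Neuberger's. His proof uses them in four stages:

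1. For each $\epsilon>0$, form the set of levels $s$ at which some point of $C$ has residual at most $\epsilon s$.
2. Show by compactness that this set is closed, so that it has a largest member.
3. Suppose that this member is less than $1$. Choose a step length suited to $\epsilon$, add the new error to the accumulated error, and reach a contradiction.
4. Use compactness again to pass from the resulting family of approximate zeros to a zero.

The proof in [6] goes through corresponding stages, one norm at a time.

In Section 2 there is no tolerance, no set of reachable levels to be proved closed, no accumulated error, and no family of approximate zeros. The hypothesis (3) is used at a single point, and the size of the residual at that point is never estimated. The choice of the slope $\mu$ is what permits this. It makes the least value of $\varphi$ on the base $s=1$ equal to the value at the vertex, which is the situation of Rolle's theorem. Inequality (4) then says that the slope is zero, and this is already the desired conclusion.

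## 4. ZERO FINDING ON COMPACT CONVEX SETS.

The argument needs little of the ball beyond compactness and convexity, so it also covers the setting of [6].

**Theorem 2.** *Let $X$ and $Y$ be Hausdorff locally convex spaces, let $D\subset X$ be a compact convex set containing $0$, and let $x\in X$. Let $F:x+D\to Y$ be continuous. If every $y\in x+sD$ with $0\le s<1$ admits an $h\in D$ satisfying (3), then $F$ has a zero in $x+D$.*

*Proof.* Fix a continuous seminorm $p$ on $Y$, and let $\mu$ be the minimum of $p\circ F$ on $x+D$. As before, the function $p(F(y)-(1-s)F(x))-\mu s$ attains its minimum over the compact cone

$$\{(x+sv,s): v\in D,\ 0\le s\le1\}$$

at a point $(y,s)$ with $s<1$. Choose $h$ as in (3). Convexity gives $sD+tD=(s+t)D$, so $(y+th,s+t)$ is in the cone for $0<t\le1-s$. Thus (4) holds with $p$ in place of the norm, and $\mu=0$.

The closed subsets $Z_p=\{u\in x+D:p(F(u))=0\}$ of $x+D$ are therefore nonempty, and $Z_p\cap Z_q=Z_{p+q}$. By compactness they have a common point $u$. Since $Y$ is Hausdorff, $F(u)=0$. $\square$

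## 5. TWO INVERSE FUNCTION RESULTS.

Write $G'(y;h)=\lim_{t\to0^+}(G(y+th)-G(y))/t$ when this limit exists.

**Theorem 3 (Neuberger).** *Let $H$, $J$, and $K$ be as in Section 2, let $r>0$ and $g\in K$, and let $G:B_r(0)\to K$ be continuous for the topology of $J$. If every $y\in b_r(0)$ admits an $h\in B_r(0)$ with $G'(y;h)=g$, then $G(u)=G(0)+g$ for some $u\in B_r(0)$.*

*Proof.* The function $F=G-G(0)-g$ has $-F(0)=g$, so Theorem 1 applies with $x=0$. $\square$

When $G(0)=0$ this gives Theorems 4 and 5 of [11]. That normalization is stated in the first of those theorems and has to be understood in the second, as the example $G\equiv1$, $g=0$ on the real line shows.

For the next result, let $X$ and $Y$ be Hausdorff locally convex spaces whose topologies are given by sequences of seminorms $\|\cdot\|_n$ and $|\cdot|_n$, $n\ge0$. Assume that every set

$$\{v\in X:\|v\|_n\le a_n\text{ for all }n\}\qquad(0\le a_n<\infty)$$

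is compact. This holds for the compactly graded spaces of [6] (see [6, Proposition 1]), such as the smooth functions on a compact manifold with the $C^n$ norms. For those spaces the following statement gives [6, Theorem 4].

**Theorem 4 (Ivanov and Zlateva).** *With $X$ and $Y$ as just described, let $G:X\to Y$ be continuous with $G(0)=0$. Fix $g\in Y$, an integer $d\ge0$, and numbers $c_n>0$. If every $y\in X$ admits an $h\in X$ with $G'(y;h)=g$ and $\|h\|_n\le c_n|g|_{n+d}$ for all $n$, then $G(u)=g$ for some $u$ with $\|u\|_n\le c_n|g|_{n+d}$ for all $n$.*

*Proof.* Use Theorem 2 with $x=0$, $F=G-g$, and $D=\{v:\|v\|_n\le c_n|g|_{n+d}\text{ for all }n\}$. $\square$

## 6. TWO PROBLEMS, WITH SOLUTIONS.

The first problem concerns Newton directions that are known only approximately.

**Problem 1.** *Fix $\eta\ge0$, and weaken (3) in Theorem 1 to*

$$\liminf_{t\to0^+}\left\|\frac{F(y+th)-F(y)}{t}+F(x)\right\|\le\eta .$$

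*Show that $\|F(u)\|\le\eta$ for some $u\in B_r(x)$, and that this bound cannot be improved.*

*Solution.* Inequality (4) holds for every $h\in B_r(0)$. Use the $h$ now provided, divide by $t$, and take the lower limit to get $\mu\le\eta$. A constant function of norm $\eta$ gives equality. $\square$

The second problem explains why Rolle's argument suits Theorem 1: the theorem contains a basic form of the mean value principle.

**Problem 2.** *Let $f:[0,1]\to K$ be continuous, with right derivative $0$ throughout $[0,1)$. Deduce from Theorem 1 that $f(1)=f(0)$.*

*Solution.* Take $H=J=\mathbb R$, $x=0$, and $r=1$, and define $F:[-1,1]\to\mathbb R\times K$ by

$$F(y)=\bigl(1-y,\ f(\max\{y,0\})-f(0)\bigr).$$

Then (3) holds with $h=1$ at every $y\in(-1,1)$, so $F$ has a zero. The first coordinate forces this zero to be $1$, and the second then gives $f(1)=f(0)$. $\square$
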